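\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hom}{Hom}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Identifiability of Nonnegative Tucker Decompositions:\\ The Limits of Core Volume Minimization}
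\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonnegative Tucker decomposition (nTD) whose factors satisfy the sufficiently scattered condition (SSC) can sometimes be recovered by minimizing a volume of its core. The known results, due to Saha, Barbarino and Gillis, require relations between the ranks, such as $r_3=r_1r_2$. In this paper, we determine how far such relations can be relaxed when the volume is replaced by an arbitrary function of the core. We consider exact nTDs of order at least three with column-normalized factors. When all ranks are at least three, some function identifies every full-rank core, for all SSC factors, if and only if one rank is the product of the others. If only almost every core must be identified, then one explicit function succeeds outside an exceptional family of formats, which we describe exactly through a Fibonacci-type recurrence. Inside this family, whose smallest member is $2\times10\times16$, no function succeeds. Under a further size condition, almost every core of an exceptional format is shared by two different nTDs of one tensor, one of which has SSC factors.
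\end{abstract}

\section{Introduction}

The Tucker decomposition writes a tensor $\cT\in\R^{n_1\times\dots\times n_d}$ as
\[
\cT=(U_1,\dots,U_d).\cG,\qquad\text{that is,}\qquad
\cT_{j_1,\dots,j_d}=\sum_{k_1,\dots,k_d}\cG_{k_1,\dots,k_d}\prod_{i=1}^d(U_i)_{j_i,k_i},
\]
with factors $U_i\in\R^{n_i\times r_i}$ and a core $\cG$ of \emph{format} $r_1\times\dots\times r_d$. It is a nonnegative Tucker decomposition (nTD) when the factors are nonnegative. A tensor usually has many nTDs, so a rule is needed to select the ground truth.

For matrices, the standard rule is volume minimization, which succeeds under the sufficiently scattered condition (SSC). Saha, Barbarino and Gillis~\cite{SBG} extended it to tensors by minimizing volumes built from the core. Their results tie the ranks together. At order three, their unfolding procedure needs $r_3=r_1r_2$, and their slice procedures need two equal ranks. These conditions come from using the determinant of a square matrix, and one may hope that a better notion of volume removes them.

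To test this, we allow any function $f$ of the core, with values in $\R\cup\{+\infty\}$, and consider
\begin{equation}\label{eq:main}
\min_{U_1,\dots,U_d,\cG} f(\cG)\quad\text{such that}\quad
\cT=(U_1,\dots,U_d).\cG,\quad U_i\ge0,\quad U_i^\top e=e\ \text{ for } i\in[d].
\end{equation}
We call $f$ a \emph{core criterion}. No regularity is assumed. Thus~\eqref{eq:main} covers determinants and nuclear norms of unfoldings, sparsity penalties, constraints such as $\cG\ge0$, and all their combinations. We ask two questions:
\begin{itemize}
\item In which formats can a core criterion identify \emph{every} full-rank core under the SSC?
\item In which formats can it identify \emph{almost every} core under the SSC?
\end{itemize}

\paragraph{Outline and contributions}
Section~\ref{sec:prelim} gives the definitions and the results that we quote. Section~\ref{sec:previous} discusses earlier work and summarizes our results in Table~\ref{tab}. The remaining sections, which treat all orders $d\ge3$, are as follows.
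\begin{itemize}
\item Section~\ref{sec:tools} gives a sufficient condition for a criterion to exist, and an obstruction. The obstruction is a finite list of nTDs whose recovery would force a cycle of strict inequalities.
\item Section~\ref{sec:all} answers the first question when all ranks are at least three: one rank must be the product of the others (Theorem~\ref{thm:all}). The relation $r_3=r_1r_2$ therefore cannot be weakened by changing the objective.
\item Section~\ref{sec:generic} answers the second question for all formats (Theorem~\ref{thm:generic}). One explicit criterion works whenever any criterion does, and this happens exactly outside the exceptional formats of Definition~\ref{def:exc}. Under a size condition, met for instance by $2\times33\times62$, almost every core is identified by no criterion at all (Theorem~\ref{thm:same}).
\item Appendix~\ref{app} shows that, for separable factors, a criterion valid for all full-rank cores exists in every format. For any fixed nonseparable SSC factor this fails at all large orders, if the core may have negative entries.
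\end{itemize}
All results concern exact recovery from noiseless data. We make no claim on the cost of solving~\eqref{eq:main}.

\section{Notation, definitions and preliminaries}\label{sec:prelim}

We write $e$ for the all-ones vector, $e_k$ for the unit vectors, and $[d]=\{1,\dots,d\}$. The unfolding $\cG_{(i)}$ is the matrix with $r_i$ columns whose rows are the mode-$i$ fibers of $\cG$. A core has \emph{full rank} if $\rank\cG_{(i)}=r_i$ for all $i$. ``Almost every'' refers to Lebesgue measure. The following holds throughout.

\begin{assumption}\label{ass}
The format satisfies $d\ge3$ and $2\le r_1\le\dots\le r_d\le r_1\cdots r_{d-1}$. We set
\[
a=r_{d-1},\qquad b=r_d,\qquad c=r_1\cdots r_{d-2}.
\]
\end{assumption}
The inequality $b\le ca$ is necessary for full-rank cores to exist. When it holds, almost every core has full rank.

\subsection{The SSC and core criteria}

A factor $U$ is \emph{normalized} if $U\ge0$ and $U^\top e=e$. We use the SSC of~\cite{HSS} in the version of~\cite{SBG}, written in dual form.

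\begin{definition}[SSC]
A matrix $U\in\R_+^{n\times r}$ satisfies the SSC if $Ux\ge0$ implies $e^\top x\ge\|x\|_2$, with equality only when $x$ is a nonnegative multiple of some $e_k$.
\end{definition}
Such a matrix has full column rank.

\begin{definition}
A criterion $f$ \emph{recovers} an nTD $\cT=(U_1,\dots,U_d).\cG$ with normalized factors if~\eqref{eq:main} has an optimal solution, and the factors of every optimal solution equal the $U_i$ up to column permutations. It \emph{identifies} the core $\cG$ if it recovers $(U_1,\dots,U_d).\cG$ for all normalized SSC factors.
\end{definition}

Let $\Gamma_r$ be the group of invertible real $r\times r$ matrices with $e^\top A=e^\top$, and let $\Gamma=\Gamma_{r_1}\times\dots\times\Gamma_{r_d}$. For $A\in\Gamma$ we abbreviate $(A_1,\dots,A_d).\cG$ to $A.\cG$. The next lemma is the usual argument for minimum-volume factorizations~\cite{FHS,SBG}.

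\begin{lemma}\label{lem:feasible}
Let $\cT=(U_1,\dots,U_d).\cG$ with a full-rank core and normalized SSC factors. Every feasible point of~\eqref{eq:main} has factors $U_iA_i$ and core $A^{-1}.\cG$ for some $A\in\Gamma$. Moreover $|\det A_i|\le1$, with equality only if $A_i$ is a permutation matrix.
\end{lemma}
\begin{proof}
Since $\rank\cT_{(i)}=r_i$, the $i$th factor of a feasible point has the same range as $U_i$. It equals $U_iA_i$ with $A_i$ invertible, and normalization gives $e^\top A_i=e^\top$. By the SSC, each column of $A_i$ has norm at most one, with equality only if it is some $e_k$. Hadamard's inequality concludes.
\end{proof}

\subsection{Matrix tuples and polynomial invariants}

A \emph{tuple} of size $(a,b)$ is a list $M=(M_1,\dots,M_c)$ of $b\times a$ matrices, that is, a representation of the Kronecker quiver with $c$ arrows. A \emph{morphism} $h:M\to M'$ is a pair of matrices $(h_1,h_2)$ with $h_2M_l=M'_lh_1$ for all $l$. The morphisms form a vector space $\Hom(M,M')$. Direct sums are taken blockwise, and $M^s$ is the sum of $s$ copies of $M$. Define
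\begin{equation}\label{eq:fib}
F_0=0,\qquad F_1=1,\qquad F_{k+1}=cF_k-F_{k-1}.
\end{equation}
This sequence increases, and $F_k^2-F_{k-1}F_{k+1}=1$. Hence $F_{k+1}/F_k$ decreases from $c$ to $\rho=(c+\sqrt{c^2-4})/2$. We need the standard facts on preprojective representations; see~\cite{Kac}, \cite[Chapter~VIII]{ARS} and~\cite[Section~3]{RW}.

\begin{property}\label{prop:kron}
There are real tuples $P_k$ of size $(F_{k-1},F_k)$, $k\ge1$, such that over both $\R$ and $\CC$:
\begin{enumerate}
\item The spaces $\Hom(P_k,P_k)$, $\Hom(P_k,P_{k+1})$ and $\Hom(P_{k+1},P_k)$ have dimensions $1$, $c$ and $0$.
\item There is an exact sequence $0\to P_k\to P_{k+1}^c\to P_{k+2}\to0$.
\item For $s,t\ge0$, the tuples isomorphic to $P_k^s\oplus P_{k+1}^t$ form a nonempty Zariski open subset of the tuples of that size.
\end{enumerate}
\end{property}

We also use a consequence of Rosenlicht's theorem \cite[Section~2.3 and Theorem~3.3]{PV}.

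\begin{property}\label{prop:ros}
Let a connected complex linear algebraic group $K$ without nontrivial characters act linearly on a vector space. Let $\delta(K)$ be the codimension of a generic orbit. Then the ring of $K$-invariant polynomials has transcendence degree $\delta(K)$.
\end{property}

\section{Previous works}\label{sec:previous}

\paragraph{Volume of the core}
Procedure~0 of~\cite{SBG} minimizes $|\det\cG_{(3)}|$ when $r_3=r_1r_2$. It relaxes the structure of $U_1\otimes U_2$, and so it assumes that this product satisfies the SSC. Procedures~1--4 assume two equal ranks and solve two problems in sequence, using slices. Procedures for higher orders are given under similar relations between the ranks. That paper observes that its proof for matrices breaks down when the ranks differ, but it does not rule out other objectives.

\paragraph{Other routes to identifiability}
Agterberg and Zhang~\cite{AZ} treat separable factors. Sun and Huang~\cite{SH} maximize the volumes of the \emph{factors}, which recovers every nTD with a full-rank core and SSC factors; see \cite[Section~3]{SBG} for the full statement. Our counterexamples have full-rank cores and SSC factors, so they separate the two kinds of regularization. The recent results of Wang and Yuan~\cite{WY} concern sums of nonnegative rank-one tensors, which is a different model.

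\paragraph{Invariants of tensors}
Bryan, Reichstein and Van Raamsdonk~\cite{BRV} determined the formats with a nonconstant invariant of $\SL_{r_1}\times\dots\times\SL_{r_d}$. Fibonacci-type sequences appear in their answer too~\cite{BLRV}, and we follow them in obtaining invariants from orbit dimensions. Our group is smaller and not reductive, because it fixes $e^\top$ in each mode, and the answer changes. For example, $2\times5\times7$ has no such invariant, but it has a core volume in the sense of Definition~\ref{def:vol}. Polynomials with the transformation rule of that definition are called Markov invariants in phylogenetics~\cite{SCJJ}.

\paragraph{What is new here}
We know of no earlier impossibility result for arbitrary functions of a full-rank core, and of no earlier classification of the formats with a core volume. Table~\ref{tab} summarizes what we prove.

\begin{table}[ht]
\centering
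\caption{Existence of a core criterion under the SSC. The entry marked $*$ assumes $r_1\ge3$.}\label{tab}
\begin{tabular}{l|c|c}
Format & Every full-rank core & Almost every core\\ \hline
$r_d=r_1\cdots r_{d-1}$ & yes & yes\\
$r_d<r_1\cdots r_{d-1}$, not exceptional & no$^*$ & yes\\
Exceptional (Definition~\ref{def:exc}) & no & no
\end{tabular}
\end{table}

\section{Core volumes and shrinkable cores}\label{sec:tools}

\subsection{Identifiability from a core volume}

\begin{definition}\label{def:vol}
A \emph{core volume} is a nonzero real polynomial $V$ such that, for some integers $w_1,\dots,w_d\ge1$,
\begin{equation}\label{eq:weight}
V(A.\cG)=V(\cG)\prod_{i=1}^d(\det A_i)^{w_i}\qquad\text{for all }A\in\Gamma\text{ and all }\cG.
\end{equation}
\end{definition}

A core volume may be hard to write down, but only its existence matters. Borrowing the idea of minimizing a norm over an orbit from Kempf and Ness~\cite{KN}, we define in every format
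\[
\nu(\cG)=\inf\big\{\|B.\cG\|_F\ \big|\ B\in\Gamma,\ |\det B_i|=1\text{ for }i\in[d]\big\}.
\]

\begin{theorem}\label{thm:vol}
Let $V$ be a core volume and let $\cG$ be a full-rank core with $V(\cG)\ne0$. Then both $|V|$ and $\nu$ identify $\cG$.
\end{theorem}
\begin{proof}
Let $\cG'$ be the core of a feasible point that is not a permutation of the ground truth. By Lemma~\ref{lem:feasible}, $\cG=A.\cG'$ with all $|\det A_i|\le1$ and at least one strict inequality. Hence $0<|V(\cG)|<|V(\cG')|$.

For $\nu$, choose $\theta_i\in(0,1]$ with $\theta_i^{r_i-1}=|\det A_i|$, and put $C_i=\theta_iI+(1-\theta_i)ee^\top/r_i$. Then $C\in\Gamma$ and $\det C_i=|\det A_i|$. Let $\cH$ be a limit point of a minimizing sequence $B.\cG'$ for $\nu(\cG')$. We have $C.(B.\cG')=(CBA^{-1}).\cG$, and the components of $CBA^{-1}$ have determinant $\pm1$. Therefore $\nu(\cG)\le\|C.\cH\|_F$.

The map $\cH\mapsto C.\cH$ is symmetric with eigenvalues in $(0,1]$, so it strictly shortens every tensor that it does not fix. It does not fix $\cH$, by~\eqref{eq:weight} and $|V(\cH)|=|V(\cG')|\ne0$. Thus $\nu(\cG)<\|\cH\|_F=\nu(\cG')$. Both criteria are invariant under permutations, so the optimal solutions are exactly the permutations of the ground truth.
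\end{proof}

\subsection{An obstruction to all core criteria}

\begin{definition}
Let $\cI\subseteq[d]$ be nonempty, with $r_i\ge3$ for $i\in\cI$. A core $\cG$ is \emph{shrinkable along $\cI$} if
\[
(e^{\tau X_1},\dots,e^{\tau X_d}).\cG=\cG\qquad\text{for all }\tau\in\R,
\]
for some real matrices with $e^\top X_i=0$ and $\tr X_i<0$ for $i\in\cI$, and $X_i=0$ for $i\notin\cI$.
\end{definition}

This does not directly give a second nTD, since $U_ie^{\tau X_i}$ need not be nonnegative. We will reach $e^{\tau X_i}$ through small steps, each of which is feasible. Call a square matrix $Y$ \emph{inward} if $e^\top Y=0$ and all its diagonal entries are negative.

\begin{lemma}\label{lem:factor}
For every finite set of inward $r\times r$ matrices, there is a normalized SSC factor $U$ with $r^2$ rows such that $Ue^{\tau Y}>0$ entrywise, for each $Y$ in the set and all small $\tau>0$.
\end{lemma}
\begin{proof}
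Take $L\ge1$ larger than all the ratios $|Y_{ij}/Y_{jj}|$, and let $\eta=1/(4r^3L)$. Let $U$ have the rows
\[
(e_i+\eta e)^\top\quad(i\in[r]),\qquad \big(e_i+L(e-e_j)\big)^\top\quad(i\ne j).
\]
Its column sums are equal, so a scalar multiple of it is normalized. The only zeros of $U$ are in row $(i,j)$ and column $j$. There, the entry of $UY$ is $Y_{ij}-LY_{jj}>0$. This proves the positivity claim.

To check the SSC, let $x\ne0$ satisfy $Ux\ge0$. Summing the first $r$ inequalities gives $e^\top x\ge0$. Equality would give $x\ge0$ and then $x=0$, so we may assume $e^\top x=1$. Let $x_j\ge1/r$ be a largest entry and let $\beta=1-x_j$. For $i\ne j$ we have $x_i\ge-\eta$ and $x_i\ge-L\beta$. Summing the latter inequalities gives $\beta\ge0$. The total mass $\mu$ of the negative entries is therefore at most $\min(r\eta,rL\beta)$, and
\[
\|x\|_2^2\le(1-\beta)^2+(\beta+\mu)^2+\mu^2
=1-2\beta x_j+2\beta\mu+2\mu^2
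\le1-2\beta\Big(\frac1r-r\eta-r^2L\eta\Big)\le1-\frac\beta r.
\]
So $\|x\|_2\le1$, and equality forces $\beta=\mu=0$, that is, $x=e_j$.
\end{proof}

The next proof uses the Chow--Rashevskii theorem \cite[Chapter~5]{AS}. It states that if smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many pieces of their integral curves, run forwards or backwards.

\begin{lemma}\label{lem:product}
Let $r\ge3$, let $X\in\R^{r\times r}$ satisfy $e^\top X=0$ and $\tr X<0$, and let $O$ be an open neighborhood of $I$ in $\Gamma_r$. For every small $\tau>0$, there are inward matrices $Y_1,\dots,Y_q$ with
\[
e^{\tau X}=e^{Y_q}\cdots e^{Y_1},\qquad e^{\sigma Y_j}e^{Y_{j-1}}\cdots e^{Y_1}\in O\quad\text{for all }j\in[q],\ \sigma\in[0,1].
\]
\end{lemma}
\begin{proof}
Let $\mathcal D$ be the space of matrices with zero column sums and zero diagonal. For distinct $i,j,k$, it contains $(e_i-e_k)e_j^\top$ and $(e_j-e_k)e_i^\top$, whose commutator has diagonal $e_i-e_j$. Hence $\mathcal D$ and its commutators span all traceless matrices with zero column sums. These form the Lie algebra of $\Gamma_r\cap\{\det=1\}$.

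Choose an open neighborhood $O'$ of $I$ with $O'O'\subseteq O$, and let $O^1$ be the component of $I$ in $O'\cap\{\det=1\}$. The matrix $Z=ee^\top/r-I$ is inward. Let $Y$ be the positive multiple of $Z$ with trace $\tau\tr X$. For small $\tau$, we have $e^{-Y}e^{\tau X}\in O^1$ and $e^{\sigma Y}\in O'$ for $\sigma\in[0,1]$, and the exponential map of $\Gamma_r$ is a local diffeomorphism at $Y$.

Apply the Chow--Rashevskii theorem to the fields $B\mapsto DB$ on $O^1$, for $D\in\mathcal D$. It gives $e^{\tau X}=e^Ye^{D_{q-1}}\cdots e^{D_1}$ with $D_j\in\mathcal D$, and the whole associated path lies in $O$. For $j<q$, set $Y_j=D_j+\varepsilon Z$, which is inward for $\varepsilon>0$. As $\varepsilon\to0$, the matrix $e^{\tau X}(e^{Y_{q-1}}\cdots e^{Y_1})^{-1}$ tends to $e^Y$ in $\Gamma_r$. It therefore equals $e^{Y_q}$ with $e^\top Y_q=0$ and $Y_q\to Y$. For small $\varepsilon$, the matrix $Y_q$ is inward and the path stays in $O$.
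\end{proof}

\begin{theorem}\label{thm:cycle}
Let $\Omega$ be a nonempty open set of cores.
\begin{enumerate}
\item Let $\cG\in\Omega$ be shrinkable. There are normalized SSC factors $U_i$ with at most $r_i^2$ rows, and cores $\cG_1,\dots,\cG_m\in\Omega\cap\Gamma.\cG$, such that no core criterion recovers all the nTDs $(U_1,\dots,U_d).\cG_j$.
\item If almost every core is shrinkable along a fixed set $\cI$, then no core criterion identifies almost every core in $\Omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $\cG$ be shrinkable along $\cI$, and let $\Gamma_\cI$ be the subgroup of $\Gamma$ that is trivial outside $\cI$. Apply Lemma~\ref{lem:product} to each $X_i$, $i\in\cI$, with small neighborhoods and a common $\tau$. By splitting some exponentials in two, we may assume that $q$ is the same in all these modes. Take $U_i$ from Lemma~\ref{lem:factor} for $i\in\cI$, and $U_i=I$ otherwise.

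Now split every exponential into the same large number of equal steps. This gives $B^{(0)},\dots,B^{(m)}\in\Gamma_\cI$, with $B^{(0)}=I$ and $B^{(m)}.\cG=\cG$, such that $A^{(j)}=B^{(j)}(B^{(j-1)})^{-1}$ and $\cG_j=B^{(j)}.\cG$ satisfy
\begin{equation}\label{eq:open}
\cG_j\in\Omega,\qquad U_iA_i^{(j)}>0,\qquad 0<\det A_i^{(j)}<1\qquad(i\in\cI,\ j\in[m]).
\end{equation}
The identity
\[
(U_1,\dots,U_d).\cG_j=\big(U_1A_1^{(j)},\dots,U_dA_d^{(j)}\big).\cG_{j-1}
\]
exhibits a feasible point that is not a permutation of the left-hand side. Let $\bar f(\cH)$ be the minimum of $f$ over all permutations of the indices of $\cH$ within each mode. If $f$ recovers the left-hand side, then the optimal value is $\bar f(\cG_j)$, and no permutation of the right-hand side is optimal. Hence $\bar f(\cG_j)<\bar f(\cG_{j-1})$. This cannot hold for all $j$, because $\cG_m=\cG_0$.

(2) Suppose that $f$ identifies every core in $\Omega\setminus\mathcal N$, where $\mathcal N$ is a Borel null set. By Fubini's theorem, for almost every $\cG$ we have $B.\cG\notin\mathcal N$ for almost every $B\in\Gamma_\cI$. Choose such a $\cG\in\Omega\setminus\mathcal N$ that is shrinkable along $\cI$, and build the cycle above. The conditions~\eqref{eq:open} are open. We can thus perturb $B^{(1)},\dots,B^{(m-1)}$ so that all the $\cG_j$ avoid $\mathcal N$. This gives the same contradiction.
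\end{proof}

\begin{remark}\label{rem:slices}
The factors outside $\cI$ do not change along the cycle, so the proof also applies when $f$ depends on them. For $\cI=\{d-1,d\}$, this includes every function of the matrices $S$ in the slices $U_{d-1}SU_d^\top$ of $\cT$.
\end{remark}

\section{Identifying every full-rank core}\label{sec:all}

\begin{theorem}\label{thm:all}
Let the format satisfy Assumption~\ref{ass}.
\begin{enumerate}
\item If $r_d=r_1\cdots r_{d-1}$, then $|\det\cG_{(d)}|$ and $\nu$ identify every full-rank core.
\item If $r_d<r_1\cdots r_{d-1}$ and $r_1\ge3$, then there are finitely many nTDs, with entrywise positive full-rank cores and normalized SSC factors with at most $r_i^2$ rows, such that no core criterion recovers all of them.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The polynomial $\det\cG_{(d)}$ is a core volume with $w_i=r_d/r_i$, and it is nonzero on full-rank cores. Apply Theorem~\ref{thm:vol}.

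(2) The positive full-rank cores form an open set. By Theorem~\ref{thm:cycle}, it suffices to find a shrinkable one. We first construct a full-rank tensor $\cH$ with $\cH_{1,\dots,1}>0$ that is fixed by $(e^{\tau D_1},\dots,e^{\tau D_d})$. Here each $D_i$ is diagonal with first entry zero, each is either zero or of negative trace, and not all are zero.

If $b=3$, then all ranks equal three. Take the symmetric tensor of the form $\xi_1^d+\xi_2^{d-1}\xi_3$, and $D_i=\diag(0,1,1-d)$. The tensor has full rank because the three partial derivatives of the form are linearly independent.

If $b\ge4$, cover the vertex set $[a]\sqcup[b]$ by disjoint bipartite stars as follows. The size of a star is the pair of its numbers of vertices on the two sides.
\begin{itemize}
\item If $a=b$, use one star of size $(1,2)$, one of size $(2,1)$, and $a-3$ single edges.
\item If $a<b$, write $b=b_1+\dots+b_a$ with $1\le b_j\le c$ and $b_2\ne b_3$. This is possible because $a\ge3$ and $a<b<ca$. Use stars of sizes $(1,b_j)$.
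\end{itemize}
In both cases two stars have linearly independent sizes, and we label the vertices so that $(1,1)$ is an edge of a third star. Let $\cH(:,\dots,:,j,l)\in\R^c$ be generic and positive when $(j,l)$ is an edge, and zero otherwise. Each star has at most $c$ edges, so its edges carry independent vectors. As the stars are disjoint, the last two unfoldings have full column rank. The others do too, since there are at least $b\ge r_i$ edges.

Give each star a number $\lambda$. Put $-\lambda$ on the diagonal of $D_{d-1}$ and $\lambda$ on that of $D_d$, at the vertices of the star, and let the other $D_i$ be zero. Then $\cH$ is fixed. Taking $\lambda=0$ except on the two stars of independent sizes, we can solve $\tr D_{d-1}=\tr D_d=-1$.

Finally, in all cases, choose invertible $R_i$ with $e^\top R_i=e_1^\top$, close to $ee_1^\top/r_i$. The core $\cG=(R_1,\dots,R_d).\cH$ has full rank. It is close to a positive constant tensor, so it is positive. The matrices $X_i=R_iD_iR_i^{-1}$ satisfy $e^\top X_i=e_1^\top D_iR_i^{-1}=0$, so $\cG$ is shrinkable.
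\end{proof}

Part (1) needs the SSC only for the individual factors, because~\eqref{eq:main} keeps the Kronecker structure as a constraint.

\section{Identifying almost every core}\label{sec:generic}

The cores in Theorem~\ref{thm:all} are specially constructed. We now determine when the obstruction persists for generic cores.

\begin{definition}[Exceptional formats]\label{def:exc}
With $F_k$ as in~\eqref{eq:fib}, the format is \emph{exceptional} if, for some $k\ge2$,
\[
s:=F_kb-F_{k+1}a>F_{k-1}\qquad\text{and}\qquad t:=F_ka-F_{k-1}b>F_{k+1}.
\]
\end{definition}

For a given $k$, we write $(x,y,z)=(F_{k-1},F_k,F_{k+1})$. Since $y^2-xz=1$, the definition of $s$ and $t$ is equivalent to
\begin{equation}\label{eq:st}
(a,b)=s(x,y)+t(y,z).
\end{equation}
In particular, exceptional formats have $a\ge c^3+2$. The smallest one is $2\times10\times16$. Other examples are $3\times29\times78$ and $2\times2\times66\times248$.

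\begin{theorem}\label{thm:generic}
For a format satisfying Assumption~\ref{ass}, the following are equivalent:
\begin{enumerate}
\item The format is not exceptional.
\item A core volume exists.
\item The criterion $\nu$ identifies almost every core.
\item Some core criterion identifies almost every core in some nonempty open set.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:exists} below gives $(1)\Rightarrow(2)$. Theorem~\ref{thm:vol} gives $(2)\Rightarrow(3)$, and $(3)\Rightarrow(4)$ is clear. Lemma~\ref{lem:split} below and Theorem~\ref{thm:cycle}(2) give $(4)\Rightarrow(1)$.
\end{proof}

Both lemmas use the following setup. View a core as the tuple $M$ of its $c$ transposed slices of size $b\times a$. Matrices $A$ and $B$ acting on the last two modes send $M_l$ to $BM_lA^\top$. Suppose that~\eqref{eq:st} holds with $s,t\ge0$, and put
\[
P=P_k,\qquad Q=P_{k+1},\qquad M^0=P^s\oplus Q^t.
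\]
By Property~\ref{prop:kron}(3), a generic tuple has the form $M_l=g_2M_l^0g_1^{-1}$. The two all-ones vectors correspond to $u=g_1^{-1}e$ and $\phi=g_2^\top e$. Using one column for each summand of $M^0$, we write
\[
u=(u_P,u_Q),\qquad\phi=(\phi_P,\phi_Q),
\]
where $u_P$, $u_Q$, $\phi_P$ and $\phi_Q$ have sizes $x\times s$, $y\times t$, $y\times s$ and $z\times t$. The maps from $(g_1,g_2)$ to $M$ and to $(u,\phi)$ are submersions. Hence any nonempty Zariski open condition on $(u,\phi)$ can be met for almost every $M$.

We record one consequence of Property~\ref{prop:kron}(2):
\begin{equation}\label{eq:forms}
\text{if }\rank\phi_Q=z,\text{ every linear form on }\R^y\text{ equals }\phi^\top h_2\text{ for some }h\in\Hom(P,Q^t).
\end{equation}
Here $Q^t$ is regarded as a summand of $M^0$. Indeed, let $(j^1,\dots,j^c)$ embed $P$ in $Q^c$. Every linear form can be written as $\sum_\alpha\psi_\alpha^\top j_2^\alpha$, and $\psi_\alpha=\phi_Q\gamma_\alpha$ for some $\gamma_\alpha\in\R^t$. Take $h=\sum_\alpha\gamma_\alpha\otimes j^\alpha$. The same holds over $\CC$.

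\subsection{Exceptional formats}

Let $\cE(\cG)$ be the space of $h\in\Hom(M,M)$ with $h_1e=0$ and $e^\top h_2=0$. For such an $h$, the matrices
\begin{equation}\label{eq:X}
X_{d-1}=-h_1^\top,\qquad X_d=h_2
\end{equation}
have zero column sums, and $(I,\dots,I,e^{\tau X_{d-1}},e^{\tau X_d})$ fixes $\cG$.

\begin{lemma}\label{lem:split}
Let the format be exceptional, and let $(R,m)$ be either $(P,s-x)$ or $(Q,t-z)$. For almost every core, there are morphisms $\iota:R^m\to M$ and $\pi:M\to R^m$ with
\[
\pi\iota=\id,\qquad\pi_1e=0,\qquad e^\top\iota_2=0.
\]
Consequently, for almost every core, $h\mapsto(\tr h_1,\tr h_2)$ maps $\cE(\cG)$ onto $\R^2$, and $\cG$ is shrinkable along $\{d-1,d\}$.
\end{lemma}
\begin{proof}
We work with $M^0$, where the last two conditions read $\pi_1u=0$ and $\phi^\top\iota_2=0$. Since $t>z>y$, we may assume that $\rank\phi_Q=z$ and $\rank(\phi_Qu_Q^\top)=y$.

Let $R=Q$. The space $\ker\phi_Q$ has dimension $m$, and it meets $(\ker u_Q)^\perp$, the range of $u_Q^\top$, only in zero. So there are $C,D\in\R^{t\times m}$ with $\phi_QC=0$, $u_QD=0$ and $D^\top C=I$. Take $\iota=C\otimes\id_Q$. Let $\pi$ be $D^\top\otimes\id_Q$ on $Q^t$ and zero on $P^s$.

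Let $R=P$. Choose $D\in\R^{s\times m}$ with orthonormal columns and $u_PD=0$. Let $\pi$ be $D^\top\otimes\id_P$ on $P^s$ and zero on $Q^t$, and let $\iota'=D\otimes\id_P$. By~\eqref{eq:forms}, some morphism $h:P^m\to Q^t$ satisfies $\phi^\top h_2=\phi^\top\iota'_2$. Since $\pi h=0$, we can take $\iota=\iota'-h$.

In both cases $\iota\pi\in\cE(\cG)$. The two pairs of traces are $(s-x)(x,y)$ and $(t-z)(y,z)$, which are linearly independent. A combination with traces $(1,-1)$ shows, through~\eqref{eq:X}, that $\cG$ is shrinkable.
\end{proof}

\subsection{Non-exceptional formats}

In this subsection we work over $\CC$. This is enough: if a nonzero complex polynomial satisfies~\eqref{eq:weight}, then so do its real and imaginary parts, and one of them is nonzero. Let
\[
S_r=\{A\in\SL_r\mid e^\top A=e^\top\}\cong\SL_{r-1}\ltimes\CC^{r-1}.
\]
This group is connected, has dimension $r^2-r-1$, and has no nontrivial characters. We use
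\[
K=\SL_{r_1}\times\dots\times\SL_{r_{d-2}}\times S_a\times S_b,\qquad \widetilde K=\SL_c\times S_a\times S_b,
\]
where $\SL_c$ acts on the first $d-2$ modes merged into one.

\begin{lemma}\label{lem:weights}
The invariants of $K$, and those of $\widetilde K$, are spanned by homogeneous invariants satisfying~\eqref{eq:weight} with integers $w_i\ge0$. Let $V$ be a nonconstant one, and let $\mathcal S=\{i\mid w_i>0\}$. Then $[d-2]\subseteq\mathcal S$. If $i\notin\mathcal S$, then $V$ depends only on the sum of $\cG$ along mode $i$. Moreover,
\begin{equation}\label{eq:support}
r_i\le\prod_{j\in\mathcal S\setminus\{i\}}r_j\qquad\text{for all }i\in\mathcal S.
\end{equation}
\end{lemma}
\begin{proof}
For $i\le d-2$, a homogeneous invariant has $w_i=\deg(V)/r_i$. The complexification of $\Gamma_a\times\Gamma_b$ acts on the invariants of each degree through its quotient by $S_a\times S_b$. This quotient is the torus given by the two determinants, so the action is diagonalizable, which gives~\eqref{eq:weight}.

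The left side of~\eqref{eq:weight} is polynomial in $A$. Hence $w_i\ge0$, and the identity extends to singular $A_i$ with $e^\top A_i=e^\top$. If $w_i=0$, the choice $A_i=e_1e^\top$ shows that $V$ depends only on the sum along mode $i$.

Let $w_i>0$, and suppose that the mode-$i$ fibers of $\cG$ lie in a hyperplane other than $e^\perp$. Take for $A_i$ the projection onto this hyperplane along a vector of $e^\perp$. It fixes $\cG$ and is singular, so $V(\cG)=0$. By continuity, $V$ vanishes whenever $\rank\cG_{(i)}<r_i$. Now take a core with $V\ne0$ and apply $e_1e^\top$ in all the modes outside $\mathcal S$. The value of $V$ is unchanged, and the $i$th unfolding has at most $\prod_{j\in\mathcal S\setminus\{i\}}r_j$ nonzero rows. This proves~\eqref{eq:support}.
\end{proof}

\begin{lemma}\label{lem:exists}
Every non-exceptional format has a core volume.
\end{lemma}
\begin{proof}
If $b=ca$, take $\det\cG_{(d)}$. Assume from now on that $b<ca$.

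\medskip\noindent\emph{Case 1: $c\ge a$.}
Let $\kappa=\sum_{i\le d-2}(r_i^2-1)$, so that $\kappa<a\sum_{i\le d-2}r_i\le ca$. Let $(p,q)$ be $(a,b)$ or $(b,a)$, and suppose that $p\le c$. We claim that some invariant of $K$ has a positive weight in the mode corresponding to $q$.

Otherwise, every invariant is a function of the $c\times p$ matrix obtained by summing along that mode. On a generic such matrix, $S_p$ acts freely and preserves the vector of row sums, which $\SL_{r_1}$ moves. The orbit of the matrix thus has dimension at least $\dim S_p+1$, and Property~\ref{prop:ros} gives
\[
\delta(K)\le cp-\dim S_p-1.
\]
On the other hand,
\[
\delta(K)\ge cpq-\dim K=cpq-\kappa-\dim S_p-(q^2-q-1).
\]
The second bound exceeds the first by $(q-1)(cp-q)+2-\kappa$. Both $q-1$ and $cp-q$ are positive integers, so this is at least $cp-\kappa>0$. The claim follows.

With $(p,q)=(a,b)$, we obtain an invariant with $w_d>0$. If also $w_{d-1}>0$, we are done. Otherwise~\eqref{eq:support} gives $b\le c$. We then apply the claim with $(p,q)=(b,a)$ and multiply the two invariants.

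\medskip\noindent\emph{Reduction when $c<a$.}
Take a nonconstant invariant of $\widetilde K$ as in Lemma~\ref{lem:weights}, if there is one. By~\eqref{eq:support}, its weights $w_{d-1}$ and $w_d$ are both positive or both zero. In the latter case it would be an $\SL_c$-invariant polynomial on $\CC^c$, hence constant. It thus suffices to show that $\widetilde K$ has a nonconstant invariant. Since $\dim\SL_c=c^2-1$, a sufficient condition is
\begin{equation}\label{eq:goal}
\delta(S_a\times S_b)\ge c^2.
\end{equation}
Put $\Delta=a^2+b^2-cab$.

\medskip\noindent\emph{Case 2: $c<a$ and $\Delta\le0$.}
Counting dimensions gives $\delta(S_a\times S_b)\ge a+b+2-\Delta$. If $b\ge(c-1)a$, then $a+b\ge ca>c^2$. Otherwise $a\le b<(c-1)a$, so $c\ge3$ and
\[
-\Delta=b(ca-b)-a^2\ge(c-2)a^2>c^2.
\]
In both situations~\eqref{eq:goal} holds.

\medskip\noindent\emph{Case 3: $c<a$ and $\Delta>0$.}
Now $\rho<b/a<c$, so $F_{k+1}/F_k<b/a\le F_k/F_{k-1}$ for some $k\ge2$. Then~\eqref{eq:st} holds with $s\ge1$ and $t\ge0$. As the format is not exceptional, $s\le x$ or $t\le z$.

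Let $H$ be the group of automorphisms $h$ of $M^0$ with $\det h_1=\det h_2=1$. By Property~\ref{prop:kron}(1) and $y^2-xz=1$, it is generated by $\SL_s\times\SL_t$ and the maps $\id+h$ with $h\in\Hom(P^s,Q^t)$. It acts on the pairs $(u,\phi)$, naturally on $u$ and by the inverse transpose on $\phi$. The map $\id+h$ fixes $u_P$ and $\phi_Q$, adds $h_1u_P$ to $u_Q$, and subtracts $h_2^\top\phi_Q$ from $\phi_P$.

The isomorphism class of $M^0$ is open, so its full automorphism group has dimension $\Delta$. Hence $\dim H\ge\Delta-2$, with equality if $t\ge1$. The stabilizer of a generic $M$ in $S_a\times S_b$ is isomorphic to the stabilizer of a generic $(u,\phi)$ in $H$. Therefore
\[
\delta(S_a\times S_b)=a+b+2-\Delta+\dim H-\dim H(u,\phi)\ge a+b-\dim H(u,\phi).
\]
So~\eqref{eq:goal} follows if we find $c^2$ algebraically independent rational $H$-invariants of $(u,\phi)$. We do this in the first four subcases below. Recall that $F_2=c$, $F_3=c^2-1$ and $F_4=c^3-2c\ge c^2$.

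\smallskip
(i) \emph{$t=0$.} Here $k\ge3$, because $b<ca$. The $x\times y$ matrix $u_P\phi_P^\top$ is invariant. Its first row and column give $x+y-1\ge c^2$ independent invariants.

\smallskip
(ii) \emph{$1\le t<z$.} The $t\times t$ minors of $\phi_Q$ are invariant. They parametrize the cone over a Grassmannian, which has dimension $t(z-t)+1\ge z\ge c^2-1$. A nonzero form $\phi^\top M_l^0u$ gives one more independent invariant, since it involves $u$.

\smallskip
(iii) \emph{$t\ge1$, $s<x$ and $k\ge4$.} Argue as in (ii) with the $s\times s$ minors of $u_P$, using $x\ge c^2-1$.

\smallskip
(iv) \emph{$t\ge1$, $s<x$ and $k\le3$.} Since $s\ge1$, we have $k=3$ and $s\le c-1$. Let $W\subseteq\CC^y$ be spanned by the images of the columns of $u_P$ under $\Hom(P,Q)$. This subspace is unchanged when $H$ acts, and $\dim W\le cs<c^2-1=y$. Choose a nonzero vector $\omega$ annihilating $W$, as a rational function of $W$. The columns of $h_1u_P$ lie in $W$, so $\phi_Qu_Q^\top\omega\in\CC^z$ is invariant. For generic $u$ we have $u_Q^\top\omega\ne0$, so this vector takes every value as $\phi_Q$ varies. Its $z\ge c^2$ entries are therefore independent.

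\smallskip
(v) \emph{$t\ge1$, and $s=x$ or $t=z$.} The same count of stabilizers gives
\[
\delta(S_a\times\SL_b)=a-\dim Hu,\qquad\delta(\SL_a\times S_b)=b-\dim H\phi.
\]
If $s=x$, a generic $u_P$ is invertible. By Property~\ref{prop:kron}(2), $P^c$ maps onto $Q$, so $h_1u_P$ takes every value. The orbit $Hu$ is then a level set of $\det u_P$, and $\delta(S_a\times\SL_b)=1$. If $t=z$, then~\eqref{eq:forms} shows in the same way that $H\phi$ is a level set of $\det\phi_Q$, and $\delta(\SL_a\times S_b)=1$.

In either situation, the group in question has a homogeneous invariant $V$ of positive degree. It is unique in its degree up to a scalar, because two linearly independent forms of the same degree are algebraically independent. The group $\SL_c$ commutes with the action, so it preserves the line spanned by $V$. Having no nontrivial characters, it fixes $V$. Thus $V$ is a nonconstant invariant of $\widetilde K$.
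\end{proof}

\subsection{Two decompositions with the same core}

In Theorem~\ref{thm:generic}, the cores on which a criterion fails may depend on the criterion. In larger exceptional formats, almost every core defeats all criteria at once.

\begin{theorem}\label{thm:same}
Let the format be exceptional, and suppose that
\begin{equation}\label{eq:large}
\max(s-F_{k-1},\,t-F_{k+1})\ge3\lceil\sqrt b\,\rceil.
\end{equation}
For almost every core $\cG$, there are normalized SSC factors $U_i$ with at most $r_i^2$ rows, and normalized factors $U'_{d-1}$ and $U'_d$ that are not column permutations of $U_{d-1}$ and $U_d$, such that
\[
(U_1,\dots,U_{d-2},U_{d-1},U_d).\cG=(U_1,\dots,U_{d-2},U'_{d-1},U'_d).\cG.
\]
In particular, no core criterion identifies $\cG$.
\end{theorem}
\begin{proof}
Call $\cG$ \emph{flexible} if $h\mapsto(\diag h_1,\diag h_2)$ maps $\cE(\cG)$ onto $\R^a\times\R^b$. For such a core, we can choose $h$ so that both matrices in~\eqref{eq:X} are inward. For $i\in\{d-1,d\}$, take $U_i$ from Lemma~\ref{lem:factor} and $U'_i=U_ie^{\tau X_i}$ with $\tau>0$ small. Take $U_i=I$ in the other modes. It remains to show that almost every core is flexible.

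Fix a core satisfying the conclusions of Lemma~\ref{lem:split}. We will find invertible $g_1,g_2$ such that
\begin{equation}\label{eq:diag}
h\mapsto\big(\diag(g_1h_1g_1^{-1}),\ \diag(g_2h_2g_2^{-1})\big)
\end{equation}
maps $\cE(\cG)$ onto $\R^a\times\R^b$. Let us see why this suffices. Surjectivity is a Zariski open condition on $(g_1,g_2)$, and it is unaffected by rescaling the rows of $g_1$ and $g_2$. A generic pair can be rescaled so that $g_1e=e$ and $e^\top g_2=e^\top$. Then $(A,B)=(g_1^{-\top},g_2)$ lies in $\Gamma_a\times\Gamma_b$, and surjectivity says that $(I,\dots,I,A,B).\cG$ is flexible. This holds for one pair $(A,B)$, hence for almost all pairs. The flexible cores form a semialgebraic set, and Fubini's theorem shows that its complement is null.

Let $\ell=\lceil\sqrt b\,\rceil$, and take $(R,m)$ in Lemma~\ref{lem:split} with $m\ge3\ell$. Note that $3\ell\le m\le a$. For $W\in\R^{\ell\times2\ell}$, let $Y(W)\in\R^{m\times m}$ have the block $W$ in rows $1,\dots,\ell$ and columns $\ell+1,\dots,3\ell$, and zeros elsewhere. Then
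\[
h(W)=\iota\,\big(Y(W)\otimes\id_R\big)\,\pi\in\cE(\cG).
\]
In a suitable basis, $h_1(W)$ is block diagonal, with one or more copies of $Y(W)$ and a zero block. A diagonal conjugation multiplies all the copies but one by an arbitrarily small number. So the closure of the set of conjugates of the linear map $W\mapsto h_1(W)$ contains the map with a single copy.

The conjugates of that map are the maps
\[
W\mapsto CWD^\top,\qquad C\in\R^{a\times\ell},\quad D\in\R^{a\times2\ell},\quad D^\top C=0,
\]
with $C$ and $D$ of full column rank. The rank conditions can be dropped in the closure. Indeed, choose an $\ell$-dimensional subspace that contains the range of $C$ and is orthogonal to the range of $D$. Then perturb $C$ inside this subspace and $D$ inside its orthogonal complement. The same statements hold for $h_2$, with $b$ in place of $a$.

Partition the left $\ell\times\ell$ half of the positions of $W$ into $a-1$ nonempty rectangles $I_j\times J_j$. This is possible by repeated splitting, since $a-1\le\ell^2$. For $j<a$, let the $j$th rows of $C$ and $D$ be the indicator vectors of $I_j$ and $J_j$. Let the last row of $C$ be $-e^\top$, and that of $D$ the indicator vector of $[\ell]$. Then $D^\top C=0$. The diagonal of $CWD^\top$ lists the sums of $W$ over the rectangles, followed by minus their total. It thus ranges over all vectors with sum zero. Do the same for $h_2$, with $b-1$ rectangles in the right half of $W$.

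The resulting limit of~\eqref{eq:diag}, as a map of $W$, has rank $a+b-2$. By lower semicontinuity of the rank, some actual pair $(g_1,g_2)$ gives rank at least $a+b-2$. Since $h_1(W)$ and $h_2(W)$ are traceless, the image consists of all pairs of vectors with sum zero. By Lemma~\ref{lem:split}, the two traces take arbitrary values on $\cE(\cG)$. Hence~\eqref{eq:diag} is onto.
\end{proof}

\begin{remark}[How common are these formats?]
Condition~\eqref{eq:large} holds for $2\times33\times62$, with $k=2$, $s=25$ and $t=4$. More generally, fix $r_1,\dots,r_{d-2}$ and let $a\to\infty$, with $b/a$ tending to a point of $(\rho,c)$ that is not a ratio $F_{k+1}/F_k$. For the appropriate $k$, both $s$ and $t$ grow linearly in $a$, so Theorem~\ref{thm:same} eventually applies. For $c=2$ we have $\rho=1$. The theorem therefore covers all but $o(n^2)$ of the formats $2\times a\times b$ with $a\le b\le2a$ and $a\le n$.
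\end{remark}

\section{Conclusion}

We have determined when a function of the core can select the ground truth among the normalized nTDs of a tensor with SSC factors. For all full-rank cores, and ranks at least three, the largest rank must be the product of the others. For almost all cores, the exceptional formats are the only obstruction, and the single criterion $\nu$ handles every other format.

The negative results do not exclude objectives that involve all the factors, or procedures that solve several problems in sequence. They show that, in the formats concerned, one has to go beyond~\eqref{eq:main}. The factors in our examples are chosen as a function of the core, and the competing decompositions may be close to the ground truth. Approximate recovery, random factors, and efficient computation with $\nu$ are not addressed here.

\appendix
\section{Core criteria under separability}\label{app}

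A nonnegative matrix is \emph{separable} if it contains a positive multiple of each $e_k^\top$ as a row. The expanded conditions $p$-SSC of~\cite{SBG,BGS} interpolate between separability ($p=1$) and the SSC. For $r\ge3$, each of them with $p>1$ admits nonseparable SSC matrices. The next theorem shows that none of these gives a criterion for all full-rank cores at all orders.

\begin{theorem}
\begin{enumerate}
\item In every format, the criterion
\[
f(\cG)=\prod_{i=1}^d\ \sum_{|J|=r_i}\big|\det\cG_{(i)}(J,:)\big|
\]
recovers every nTD with a full-rank core and normalized separable factors.
\item Let $U\in\R^{n\times r}$, $r\ge3$, be a normalized SSC factor that is not separable. For all large $d$, there is a full-rank core $\cG$ of order $d$, possibly with negative entries, such that no core criterion recovers $(U,\dots,U).\cG$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Write $\cG=A.\cG'$ as in Lemma~\ref{lem:feasible}. Separability gives $A_i\ge0$. The $i$th sum in $f(\cG)$ is the volume of the zonotope $Z_i(\cG)=\{\cG_{(i)}^\top\xi\mid0\le\xi\le e\}$; see~\cite{She}. We have $\cG_{(i)}=B\cG'_{(i)}A_i^\top$, where $B=\bigotimes_{j\ne i}A_j$ is column stochastic. Since $B^\top$ maps the unit cube into itself, $Z_i(\cG)\subseteq A_iZ_i(\cG')$. Hence $0<f(\cG)\le f(\cG')\prod_i|\det A_i|$, and Lemma~\ref{lem:feasible} concludes.

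(2) The rows of $U$ generate a proper subcone of $\R_+^r$. By duality, some $v$ with a negative entry satisfies $Uv\ge0$. We may assume that $e^\top v=1$ and $v_1=-\gamma<0$. The matrix $B=[e_1,v,\dots,v]$ has rank two. Its eigenvectors $e_1$ and $v-e_1$ have eigenvalues $1$ and $1+\gamma$.

For $\varepsilon\in(0,1)$, the matrix $A=(1-\varepsilon)I+\varepsilon B$ lies in $\Gamma_r$ and satisfies $UA\ge0$. It is diagonalizable with eigenvalues $1,\,1+\varepsilon\gamma,\,1-\varepsilon,\dots,1-\varepsilon$, so it is not a permutation matrix. Suppose that $(d-2)\gamma>2$. The function $(1+\varepsilon\gamma)^{d-2}(1-\varepsilon)^2$ exceeds one for small $\varepsilon>0$ and vanishes at $\varepsilon=1$. Choose $\varepsilon\in(0,1)$ where it equals one.

In an eigenbasis of $A$, let $\cG$ be the symmetric tensor of the form
\[
\xi_1^d+\xi_2^{d-2}(\xi_3^2+\dots+\xi_r^2).
\]
Its $r$ partial derivatives are linearly independent, so $\cG$ has full rank. It is fixed by $(A,\dots,A)$. Thus $(U,\dots,U).\cG=(UA,\dots,UA).\cG$ gives two feasible points with the same core that do not differ by permutations.
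\end{proof}

\end{document}
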